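# Stochasticity and Complexity of Optimal Stationary Control in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal memoryless policies of a partially observable Markov decision process (POMDP) may have to randomize, and the sensor limits how much. We show that this amount determines the cost of planning. Fix a rational sensor and a set of actions, allow any number of additional fully observed states, and let $\sigma$ be the largest stochasticity that a task can force on its optimal policies. Assume that every memoryless policy has a unique stationary distribution. Then a memoryless policy within relative error $\varepsilon$ of the best one can be computed in time $\varepsilon^{-\sigma/2}$ times a polynomial in the input size and $\log(1/\varepsilon)$, however slowly the system mixes. Under the Strong Exponential Time Hypothesis, the exponent $\sigma/2$ is optimal for every such sensor, noisy or not. Under the same hypothesis, for deterministic sensors the optimal degree of the polynomial is $\sigma$ up to an additive constant. When the sensor is part of the input, we give a fully polynomial approximation scheme for systems whose aliased states interact along a graph of bounded treewidth.

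**Keywords:** POMDP, memoryless stochastic policy, perceptual aliasing, average reward, approximation scheme, fine-grained complexity

## 1. Introduction

An agent in reinforcement learning acts on a world and tries to collect as much reward as possible. If it sees the world state, it faces a Markov decision process (MDP), and two things hold at once. Some optimal policy is memoryless and deterministic, and such a policy can be found in polynomial time by linear programming (see Puterman, 1994).

If the agent sees only a sensor state, it faces a partially observable Markov decision process (POMDP), and both properties are lost. The best memoryless policy may have to randomize (Singh et al., 1994), and finding it is NP-hard (Vlassis et al., 2012). Memoryless policies remain attractive because they are cheap to store and to execute. Azizzadenesheli et al. (2016) asked for conditions under which they can be optimized approximately.

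Montúfar, Ghazi-Zahedi, and Ay (2015) showed that the sensor limits the necessary randomization. If there are $|U|$ ambiguous sensor states and $|A|$ actions, then some optimal policy lies in a face of the policy polytope of dimension at most $|U|(|A|-1)$. They proposed to exploit this by searching in low-dimensional policy models, and they supported the proposal with experiments. Montúfar and Rauh (2017) sharpened the bound. Later work describes the algebraic structure of the problem (Müller and Montúfar, 2022; Anderson and Montúfar, 2026). On the computational side, Junges et al. (2021) place reachability for MDPs with a fixed number of free parameters in NP, and Bose et al. (2024) study approximation for unrestricted sensors. These works leave open how much computation limited randomization actually saves.

In this article we answer that question for every rational sensor. We assume throughout that each memoryless policy has a unique stationary distribution, which covers discounted rewards as a special case. Our lower bounds assume the Strong Exponential Time Hypothesis (SETH). Fix the sensor and the actions, allow additional fully observed states, and let $\sigma$ be the worst-case stochasticity.

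- Accuracy $\varepsilon$ costs $\varepsilon^{-\sigma/2}$, up to a factor polynomial in the input size $N$ and $\log(1/\varepsilon)$. No smaller exponent is possible (Theorem 7).
- For deterministic sensors with $\sigma\ge2$, constant accuracy costs between $N^{\sigma-o(1)}$ and $N^{\sigma+O(1)}$ (Theorem 9).
- Even for unbounded $\sigma$, time $(N/\varepsilon)^{O(\tau+1)}$ suffices, where $\tau$ is the treewidth of a graph on the aliased states (Theorem 11).

Our approach is geometric. The upper bound searches the $\sigma$-dimensional faces on a floating-point grid and solves a linear program at each grid point. The main work is to show that this cannot be improved for any sensor. From an arbitrary task that forces stochasticity $\sigma$ we extract a flat $\sigma$-dimensional tradeoff between the aliased states. A small MDP then reads $b$ bits from each coordinate of this tradeoff, at a reward resolution of order $4^{-b}$.

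Several tools come from elsewhere. Stationary distributions are stable under relative perturbations (Freidlin and Wentzell, 1984; O'Cinneide, 1993), and Frederiksen and Miltersen (2013) used this kind of stability to round strategies in games. The rate $\varepsilon^{-1/2}$ per nonconvex direction appears in quadratic programming (Vavasis, 1992), where one such direction already causes NP-hardness (Pardalos and Vavasis, 1991). Our bit extraction is a monotone version of the folding construction for the square function (Yarotsky, 2017; see also Hrubeš and Yehudayoff, 2021). Discretization along a tree decomposition is standard (see Bienstock and Muñoz, 2018). What we add there is a discretization that tolerates exponentially slow mixing.

The paper is organized as follows. Section 2 defines the stochasticity of a sensor. Section 3 describes the linear programs and their perturbations. Section 4 contains the main results, and Section 5 treats local aliasing. Section 6 concludes. The constructions are in Appendices A to E.

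## 2. Sensors and their stochasticity

A POMDP consists of finite sets $W,S,A$ of world states, sensor states and actions, kernels $\alpha(w'|w,a)$ and $\beta(s|w)$, and rewards $R(w,a)\in[0,1]$. A *stationary policy* is a kernel $\pi(a|s)$. These policies form a polytope $\Delta_{S,A}$. We write $p^\pi(a|w)=\sum_s\beta(s|w)\pi(a|s)$ and assume:

$(\ast)$ Under every stationary policy $\pi$, the world state has exactly one stationary distribution $p^\pi(w)$.

The average reward
$$\mathcal R(\pi)=\sum_{w,a}p^\pi(w)\,p^\pi(a|w)\,R(w,a)$$
is then continuous in $\pi$. We denote its maximum by $\mathcal R^*$.

Each policy has a *bias* $h^\pi$, unique up to a constant, for which
$$G^\pi(w,a)=R(w,a)-\mathcal R(\pi)+\sum_{w'}\alpha(w'|w,a)h^\pi(w')-h^\pi(w)$$
satisfies $\sum_ap^\pi(a|w)G^\pi(w,a)=0$ for all $w$. Averaging $G^\pi$ under another policy gives
$$\mathcal R(\pi')-\mathcal R(\pi)=\sum_{w,a}p^{\pi'}(w)\,p^{\pi'}(a|w)\,G^\pi(w,a).\tag{1}$$
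The *horizon* $H$ is the supremum of $\max h^\pi-\min h^\pi$ over all stationary policies. If corresponding rows of $\pi$ and $\pi'$ are within $\xi$ in total variation, then (1) yields
$$|\mathcal R(\pi')-\mathcal R(\pi)|\le\xi(1+H).\tag{2}$$

Discounted rewards fit into this setting. For a discount factor $\gamma$ and a start distribution $\mu$, replace $\alpha$ by $\gamma\alpha+(1-\gamma)\mu$. Then $(\ast)$ holds, $\mathcal R$ is $1-\gamma$ times the discounted reward, and $H\le1/(1-\gamma)$.

An input lists the nonzero entries of $\alpha,\beta,R$ as fractions in binary. Its length is $N\ge|W||A|$.

Let $W_s=\{w:\beta(s|w)>0\}$. A sensor state $s$ is *ambiguous* if $|W_s|>1$, and then the states in $W_s$ are *aliased*. Following Montúfar et al. (2015), a policy is *$m$-stochastic* if it lies in a face of $\Delta_{S,A}$ of dimension at most $m$. Equivalently, it has at most $|S|+m$ nonzero entries.

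**Definition 1.** Let $\beta$ be a sensor on a set $K$ of $k$ world states, and let $A$ be a set of actions. A *$\beta$-POMDP* is a POMDP with actions $A$ that satisfies $(\ast)$, in which the states of $K$ are observed through $\beta$ and every other world state is observed exactly. The *stochasticity* $\sigma=\sigma(\beta,A)$ is the least $m$ such that every $\beta$-POMDP has an $m$-stochastic optimal stationary policy.

Thus $\sigma$ is the best possible value of the bound sought by Montúfar et al. (2015). The following examples are verified in Appendix E.

**Example 2.** If $\beta$ is deterministic and every sensor state occurs, then
$$\sigma=\sum_s\bigl(\min(|W_s|,|A|)-1\bigr).$$
This is the bound of Montúfar and Rauh (2017).

**Example 3.** Let $|A|\ge2$. Suppose that the sensor reports the true state in $K$ with probability $1-\nu$ and a uniformly random state of $K$ otherwise. Then $\sigma=k-1$ for every $0<\nu<1$.

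The definition of $\sigma$ does not refer to computation. Our question is how the running time needed to optimize $\beta$-POMDPs depends on it.

## 3. Average reward maximization as a family of linear programs

In this section $K$ is any set of $k$ world states that contains all aliased states. Let $S_K$ be the set of sensor states that they emit. Let $J$ be the polytope of distributions $p(w,a)$ with
$$\sum_ap(w',a)=\sum_{w,a}p(w,a)\alpha(w'|w,a)\quad\text{for all }w'.$$
For a partial policy $\theta\in\Delta_{S_K,A}$, let $F_\theta$ be the set of distributions with $p(w,a)=p^\theta(a|w)\sum_{a'}p(w,a')$ for all $w\in K$. The polytopes $F_\theta\cap J$ are a version of the convex pieces of Montúfar et al. (2015).

**Lemma 4.** *The best stationary policy that extends $\theta$ is found by maximizing $\sum_{w,a}p(w,a)R(w,a)$ over $F_\theta\cap J$.*

*Proof of Lemma 4.* The stationary state-action distribution of any extension lies in $F_\theta\cap J$. Conversely, take a point $p$ of this polytope. At the sensor states of each $w\notin K$, play the conditional $p(a|w)$, or anything if $w$ has probability zero. Then $p$ is stationary for the resulting policy, and by $(\ast)$ it is the only stationary distribution. ∎

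We call this linear program $\mathrm{LP}(\theta)$.

**Lemma 5.** *We have $H\le2^{O(N)}$, and either $\mathcal R^*=0$ or $\mathcal R^*\ge2^{-O(N)}$.*

*Proof of Lemma 5.* Given $\pi$, choose a most likely action at each sensor state. By $(\ast)$, under this deterministic policy some state $z$ is reachable from every state along a simple path. Such a path uses each entry of $\alpha$ and $\beta$ at most once. Its probability under $\pi$ is therefore at least $2^{-N}|A|^{-|W|}\ge4^{-N}$. So $z$ is reached in expected time at most $|W|4^N$, and this bounds $|h^\pi(w)-h^\pi(z)|$.

The recurrent class of the uniform policy is closed under all actions, so it supports every $p^\pi$. If $\mathcal R^*>0$, it contains a state with some reward at least $2^{-N}$. By the same path estimate, the uniform policy returns to this state in expected time at most $1+|W|4^N$. ∎

We also use the Markov chain tree theorem (Freidlin and Wentzell, 1984, Chapter 6). For a nonnegative matrix $P$, let $T_w$ be the sum, over all spanning trees directed toward $w$, of the product of the entries of $P$ on the tree. Then
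$$\sum_wT_w\sum_{w'}P(w,w')\bigl(h(w')-h(w)\bigr)=0\quad\text{for every function }h.\tag{3}$$
In particular, under $(\ast)$ the distribution $p^\pi$ is proportional to the tree sums of its transition matrix.

**Lemma 6.** *Let $\pi^*$ be optimal. Suppose that $\pi$ agrees with $\pi^*$ outside $S_K$ and that $|\pi-\pi^*|\le\delta\pi^*$ entrywise, with $k\delta\le1/4$. Then $\mathcal R(\pi)\ge(1-3k^2\delta^2)\mathcal R^*$.*

*Proof of Lemma 6.* Assume $\mathcal R^*>0$ and $k\ge1$. The kernel $\pi_t=\pi^*+t(\pi-\pi^*)$ is a policy for $|t|\le1$. Write $\mathcal R(\pi_t)=X(t)/Z(t)$, where
$$X=\sum_{w,a}T_w\,p^{\pi_t}(a|w)R(w,a),\qquad Z=\sum_{w,a}T_w\,p^{\pi_t}(a|w).$$
After expansion, each term contains one policy entry for each state of $K$. So $X$ and $Z$ are nonnegative combinations of products $\prod_{i=1}^k(1+t\lambda_i)$ with $|\lambda_i|\le\delta$.

At $t=1$ such a product differs from $1+\sum_i\lambda_i$ by at most $e^{k\delta}-1-k\delta\le k^2\delta^2$. Optimality at $t=0$ gives $X'(0)/X(0)=Z'(0)/Z(0)$. Call this number $\lambda$, and note that $|\lambda|\le1/4$. Then
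$$\frac{\mathcal R(\pi)}{\mathcal R^*}\ge\frac{1+\lambda-k^2\delta^2}{1+\lambda+k^2\delta^2}\ge1-3k^2\delta^2.\qquad∎$$

The estimate involves neither the number of other states nor the horizon.

## 4. Complexity of optimal stationary policies

SETH (Impagliazzo and Paturi, 2001) states that for every $\rho>0$ there is a clause length for which satisfiability of CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\rho)n})$. In this section and in Appendices B and C, implied constants may depend on $\beta$ and $A$.

**Theorem 7 (Accuracy).** *Fix a rational sensor $\beta$ and a set of actions $A$, and let $\sigma=\sigma(\beta,A)$.*

*(a) Given a $\beta$-POMDP and $\varepsilon\in(0,1)$, a stationary policy with $\mathcal R(\pi)\ge(1-\varepsilon)\mathcal R^*$ can be computed in time*
$$O\Bigl(\varepsilon^{-\sigma/2}\,\bigl(N+\log\tfrac1\varepsilon\bigr)^{\sigma+c}\Bigr),$$
*where $c$ is an absolute constant.*

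*(b) Assume SETH and $\sigma\ge1$. For no $\rho\in(0,\sigma/2)$ can $\mathcal R^*$ be approximated on all $\beta$-POMDPs, even to additive error $\varepsilon$, in time $\varepsilon^{-\sigma/2+\rho}(N+\log\frac1\varepsilon)^{O(1)}$.*

*Proof of Theorem 7.* (a) Let $\ell$ be the least integer with $\delta:=2^{1-\ell}\le\sqrt\varepsilon/(4k)$. If $\mathcal R^*=0$, every policy is optimal. Otherwise, Lemma 5 lets us fix in advance a number $\xi=\varepsilon2^{-O(N)}$ with $\sigma\xi(1+H)\le\varepsilon\mathcal R^*/2$.

Form candidates $\theta$ as follows. Give weight one to one action at each sensor state of $\beta$. Give at most $\sigma$ further pairs $(s,a)$ a weight in $[\xi,1]$ with $\ell$ significant binary digits. Normalize the rows. There are $O((2^\ell\log(1/\xi))^\sigma)$ candidates, each of bit length $O(N+\log\frac1\varepsilon)$. Solve $\mathrm{LP}(\theta)$ for all of them and return the best policy. This takes the stated time.

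To check the guarantee, take a $\sigma$-stochastic optimal policy. Divide each of its rows in $S_K$ by the largest entry, round down to $\ell$ significant digits, and normalize. Every entry changes by a factor between $1/(1+\delta)$ and $1+\delta$. By Lemma 6 the loss is at most $\varepsilon\mathcal R^*/2$.

Now delete the weights below $\xi$. Each row moves by at most $\sigma\xi$, so by (2) the further loss is at most $\varepsilon\mathcal R^*/2$. The resulting policy extends a candidate, and Lemma 4 completes the argument.

(b) Lemma 8 below provides a flat tradeoff of dimension at least $\sigma$. Using it, Proposition 14 converts a formula with $n=\sigma b$ variables and $d$ clauses, in polynomial time, into a $\beta$-POMDP and a threshold. Satisfiability is determined by $\mathcal R^*$ to an additive error $\varepsilon=\Theta(4^{-b}/d)$.

For a fixed clause length, $d$ is polynomial in $n$. An algorithm as in (b) would therefore decide satisfiability in time $2^{(1-2\rho/\sigma)n}n^{O(1)}$. The saving $2\rho/\sigma$ does not depend on the clause length, which contradicts SETH. ∎

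For $u\in\mathbb R^{K\times A}$ and $\theta\in\Delta_{S_K,A}$ put
$$y_w(\theta)=\sum_ap^\theta(a|w)\,u(w,a),\qquad w\in K.$$
The vectors $y(\theta)$ form a polytope $Y_u$. Its *top face* is the face on which $\sum_wy_w$ is maximal. The next proof builds on the policy improvement argument of Montúfar and Rauh (2017).

**Lemma 8.** *For rational $\beta$ there is a rational $u\in[1,2]^{K\times A}$ such that the top face of $Y_u$ has dimension at least $\sigma$.*

*Proof of Lemma 8.* Take a $\beta$-POMDP in which the least stochasticity of an optimal policy is $\sigma$. Let $\pi^*$ be an optimal policy in the relative interior of a $\sigma$-dimensional face $E$, and let $p^*$ be its stationary distribution. For all $w\in W$ define
$$u(w,a)=p^*(w)G^{\pi^*}(w,a),\qquad y_w(\pi)=\sum_ap^\pi(a|w)u(w,a).$$
Then $y(\pi^*)=0$. By (1) and the continuity of $p^\pi$, the derivative of $\mathcal R$ at $\pi^*$ in the direction $\pi-\pi^*$ is $\sum_wy_w(\pi)$. This affine function is therefore nonpositive on $\Delta_{S,A}$. It vanishes at a relative interior point of $E$, hence on all of $E$.

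We claim that $y$ is injective on $E$. Otherwise $y$ vanishes on a line through $\pi^*$ in the affine hull of $E$, and hence at a point $\pi$ of the relative boundary of $E$. Every transition possible under $\pi$ is possible under $\pi^*$. So the support of $p^*$ is closed under $\pi$, and by $(\ast)$ it contains the support of $p^\pi$. Now (1) shows that $\pi$ is optimal. But $\pi$ is $(\sigma-1)$-stochastic, a contradiction.

For $w\notin K$, the coordinate $y_w$ depends only on one row of the policy, and that row affects no other coordinate. Thus $y_w\le0$ everywhere, and $y_w=0$ on $E$. After discarding these coordinates, $E$ still maps injectively into the top face of $Y_u$.

Finally, the tables $u$ for which $E$ maps into the top face form a rational polyhedral cone, and injectivity on $E$ is an open condition. So we may take $u$ rational. An increasing affine map, applied to all entries, brings them into $[1,2]$. ∎

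The factor $N^\sigma$ in Theorem 7(a) arises because $\log H$ can be of order $N$. For deterministic sensors it is necessary too.

**Theorem 9 (Horizon).** *Fix a deterministic sensor $\beta$ and a set of actions $A$ with $\sigma\ge2$, and assume SETH. For no $\rho\in(0,1)$ can one distinguish $\beta$-POMDPs with $\mathcal R^*\ge3/4$ from those with $\mathcal R^*\le1/4$ in time $O(N^{\sigma-\rho})$.*

*Proof of Theorem 9.* Proposition 15 converts a formula with $\sigma b$ variables and fixed clause length into such an instance in time $2^bb^{O(1)}$. The assumed algorithm would decide satisfiability in time $2^{(\sigma-\rho)b}b^{O(1)}$, contradicting SETH. ∎

**Remark 10.**

- The lower bounds also apply to finding a policy. By (2) and Lemma 5, a policy can be truncated to $O(N+\log\frac1\varepsilon)$ bits per entry at a cost of at most $\varepsilon$. It can then be evaluated by solving a linear system.
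- If $H$ is known and an additive error suffices, take $\xi=\varepsilon/(2\sigma(1+H))$ in the proof of Theorem 7(a). The number of linear programs becomes $O\bigl((\varepsilon^{-1/2}\log\frac{2+H}{\varepsilon})^\sigma\bigr)$.
- Theorem 7(b) covers every algorithm, including gradient methods on any policy model. By Example 3, arbitrarily weak noise on $k$ states already forces the exponent $(k-1)/2$.

## 5. Application to systems with local aliasing

In a large world, $\sigma$ may grow with the number of states although each sensor state confuses only a few nearby ones. We now let the sensor and the actions be part of the input, and measure how the aliased states interact.

Let $K$ contain all aliased states. The *scope* of $s\in S_K$ consists of $W_s$ and all states of $K$ that can be reached from $W_s$, under any actions, along a path whose intermediate states lie outside $K$. The *interaction graph* has vertex set $K$, and two states are adjacent if they share a scope.

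**Theorem 11 (Local aliasing).** *Suppose we are given a POMDP satisfying $(\ast)$, a nonempty set $K$ containing its aliased states, and $\varepsilon\in(0,1)$. If the interaction graph has treewidth $\tau$, then a stationary policy with $\mathcal R(\pi)\ge(1-\varepsilon)\mathcal R^*$ can be computed in time $(N/\varepsilon)^{O(\tau+1)}$.*

The proof is in Appendix D. It discretizes the bias instead of the policy. An additive grid would need exponentially many points, so we record only the order of the bias values and their consecutive gaps, to small relative error. This error can be read as a relative perturbation of the transition probabilities, which the tree theorem controls.

**Example 12.** Let the world states lie on a line, as in a queue or a corridor. Suppose that transitions and confusions occur only between states at distance at most $r$. With $K=W$, every scope has diameter at most $3r$, so $\tau\le3r$. For fixed $r$, and under $(\ast)$, Theorem 11 is a fully polynomial approximation scheme, although all states may be aliased.

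Since $\tau<|K|$, the theorem also covers a bounded number of aliased states with arbitrarily many actions and sensor states. Theorem 9, applied to disjoint aliased pairs, shows under SETH that the exponent must grow linearly in $\tau$.

## 6. Conclusions

For MDPs, determinism and polynomial-time solvability go together. Our results extend this connection to partial observability. For a fixed rational sensor and action set, under $(\ast)$ and SETH, each dimension of randomization that the sensor can force costs exactly one factor $\varepsilon^{-1/2}$ in planning time. In this sense the restriction to low-dimensional faces proposed by Montúfar et al. (2015) saves all that can be saved from knowledge of the sensor alone. Further savings need structure in the dynamics, such as locality.

Two questions remain. We have not determined the optimal exponent of $N$ for noisy sensors. We have also not treated average rewards without $(\ast)$, where an optimal stationary policy need not exist.

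## Appendix A. Circuits as POMDPs

A *circuit* is a directed acyclic graph with sources $0$, $1$ and $v_w$ for $w\in K$. Each gate computes the maximum or a fixed convex combination of two nodes. One gate is the output. When $|A|\ge2$, which holds whenever $\sigma\ge1$, we turn a circuit into a POMDP as follows.

- Each gate is an exactly observed state. At a maximum gate the action selects which argument to move to. At a convex combination the move is random, with the given weights.
- The sources $1$ and $0$ are exactly observed states *win* and *lose*. They move to the output with probabilities $1/\Lambda_1$ and $1/\Lambda_0$, and otherwise stay. The reward is one at *win* and zero elsewhere.
- The source $v_w$ is the state $w\in K$. It moves to *win*, moves to *lose*, or stays, with probabilities that depend on the action. It is left with probability at least $\iota>0$ under every action.

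Let $v_w(\theta)$ be the probability that $w$ is left toward *win*. Let $\bar t$ be at least the number of gates plus $1/\iota$.

**Lemma 13.** *This construction is a $\beta$-POMDP. If a passage from the output ends in win with probability $v$ under $\pi$, then*
$$\mathcal R(\pi)=\frac{\Lambda_1v}{\Lambda_1v+\Lambda_0(1-v)+t}\quad\text{for some }t\in[0,\bar t].\tag{4}$$
*Among the extensions of $\theta$, the largest $v$ is the value of the circuit at the inputs $v_w(\theta)$.*

*Proof of Lemma 13.* The output is reached from every state under every policy, so $(\ast)$ holds. Formula (4) is the expected reward between visits to the output, divided by the expected time. The last claim follows by induction from the sources. ∎

In particular, for $\Lambda_0=\Lambda_1=\Lambda$ we have $|\mathcal R(\pi)-v|\le\bar t/\Lambda$.

We may also allow *affine gates* $\lambda X+\lambda'X'+c$ with $\lambda,\lambda'\ge0$. To remove them, attach an interval to each node. Sources get $[0,1]$. An affine gate gets $\lambda I+\lambda'I'+c$, where $I,I'$ belong to its arguments. A maximum gate gets the convex hull of $I\cup I'$.

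Now rescale every node from its interval to $[0,1]$. An affine gate becomes a convex combination. Passing to a larger interval, as needed before a maximum gate, is a convex combination with $0$ and $1$. This gives an ordinary circuit of proportional size that computes the rescaled output.

## Appendix B. The cost of accuracy

**Proposition 14.** *Let $\beta$ be rational and $\sigma\ge1$. From a CNF formula with $\sigma b$ variables and $d$ clauses one can construct, in polynomial time, a $\beta$-POMDP and numbers $c$ and $\Gamma=\Omega(4^{-b}/d)$ with the following property. If the formula is satisfiable, then $\mathcal R^*\ge c+\Gamma$. Otherwise $\mathcal R^*\le c$.*

*Proof of Proposition 14.* Take $u$ from Lemma 8. Under action $a$, let $w\in K$ move to *win* with probability $(u(w,a)-1)/2$ and to *lose* with probability $1/2$. Its probability of losing is then
$$o_w:=1-v_w(\theta)=1/y_w(\theta)\in[1/2,1].$$

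*Folding one coordinate.* Drop the index $w$, and fix an interval $[q-r,q+r]\subseteq[1,2]$. Put
$$r_j=2^{-j}r,\qquad e_0=y-q,\qquad e_{j+1}=|e_j|-r_{j+1},$$
and
$$P_j=y-o\,(e_j-r_j)^2+\tfrac43r_j^2o,\qquad M_j=y-o\,(e_j+r_j)^2+\tfrac43r_j^2o.$$
Since $oy=1$, every number $z$ satisfies
$$y-o\,(y-z)^2=2z-z^2o.\tag{5}$$
Hence $P_0$ and $M_0$ equal $2z-(z^2-\frac43r^2)o$, with $z=q+r$ and $z=q-r$ respectively. As $z\ge1$ and $r\le1/2$, both are increasing affine functions of $v=1-o$.

We have $|e_j|-r_j=e_{j+1}-r_{j+1}$ and $e_j^2=(e_{j+1}+r_{j+1})^2$. It follows that
$$P_{j+1}=\max(P_j,M_j)-r_j^2o,\qquad M_{j+1}=\tfrac12(P_j+M_j).\tag{6}$$
These operations are allowed, because $-o=v-1$. So a circuit with $O(b)$ gates computes
$$f:=y-o\,e_b^2=M_{b+1}-\tfrac13r_b^2o.$$

For $0\le j<b$, define $f^{j,+}$ by the same circuit with $\max(P_j,M_j)$ replaced by $P_j$. Define $f^{j,-}$ using $M_j$ instead. The identities behind (6) remain valid if $|e_j|$ is replaced by $\pm e_j$ at this one step. We obtain three properties.

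1. Always $f\le y$ and $f^{j,\pm}\le y$. If $|y-q|\le r$, then $|e_j|\le r_j$ for all $j$, so $f\ge y-r_b^2$.
2. If $\pm e_j>0$, then $f^{j,\pm}=f$. Otherwise the modified sequence has $|e_{j+1}|\ge r_{j+1}$. This inequality persists at all later steps, so $f^{j,\pm}\le y-r_b^2/2$.
3. Every pattern of strict signs of $e_0,\dots,e_{b-1}$ occurs at some $y\in[q-r,q+r]$ with $f=y$. To find it, start from $e_b=0$ and solve $e_j=\pm(e_{j+1}+r_{j+1})$ backward.

*Encoding the formula.* The top face has dimension at least $\sigma$. Hence its projection to some set $I$ of $\sigma$ coordinates contains a rational cube $\prod_{w\in I}[q_w-r,q_w+r]$ with $r>0$. These data depend only on $\beta$ and $A$.

For $w\in I$, build $f_w$ and $f_w^{j,\pm}$ on the corresponding side of the cube. Put $\Gamma_0=r^24^{-b}/(4d)$. For $w\notin I$, build $f_w$ on $[1,2]$ with $O(b+\log d)$ folding steps, enough to ensure $f_w\ge y_w-\Gamma_0/k$.

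Index the variables by $(w,j)\in I\times\{0,\dots,b-1\}$ and the literals by $(w,j,\pm)$. The output is
$$\Phi=\frac1d\sum_{\text{clauses }C}\ \max_{(w,j,\pm)\in C}\Bigl(f_w^{j,\pm}+\sum_{w'\ne w}f_{w'}\Bigr).$$
Let $y^*$ be the maximum of $\sum_wy_w$ over $Y_u$.

Suppose the formula is satisfiable. By property 3, some point of the cube encodes a satisfying assignment by its signs and has $f_w=y_w$ for all $w\in I$. Lift this point to the top face. There $\Phi\ge y^*-\Gamma_0$.

Suppose the formula is unsatisfiable. Given any $\theta$, declare the variable $(w,j)$ true when its $e_j$ is positive. Some clause is violated. Properties 1 and 2 give $\Phi\le y^*-r^24^{-b}/(2d)=y^*-2\Gamma_0$.

*Normalization.* Step $j$ of (6) enlarges the interval containing both nodes by at most $r_j^2$. So all intervals from Appendix A lie in a bounded range independent of $b$ and $d$. All coefficients have polynomial bit length. Rescaling therefore leaves a gap $\Gamma_1=\Omega(4^{-b}/d)$ between two known thresholds. Apply Lemma 13 with $\Lambda_0=\Lambda_1=4\bar t/\Gamma_1$. The gap in $\mathcal R^*$ is at least $\Gamma_1/2$. ∎

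## Appendix C. The cost of a long horizon

Here the policy stores an assignment in the orders of magnitude of its probabilities. We split the variables into blocks as in Williams (2005). To test an equality with a monotone circuit, we use the slice-function idea of Berkowitz (1982).

**Proposition 15.** *Let $\beta$ be deterministic and $\sigma\ge1$. From a CNF formula with $\sigma b$ variables and $d$ clauses one can construct, in time $2^b(bd)^{O(1)}$, a $\beta$-POMDP with $\mathcal R^*\ge3/4$ if the formula is satisfiable and $\mathcal R^*\le1/4$ otherwise.*

*Proof of Proposition 15.* Put $n=2^b$. In each ambiguous class $W_s$, select $m=\min(|W_s|,|A|)$ states and $m$ actions, both numbered cyclically by $1,\dots,m$. All other states of $K$ move to *lose*. Let $\bar m$ be the largest $m$ over the classes.

By Example 2, there are $\sigma$ selected states with $i<m$. Assign to each a block of $b$ variables, and number the assignments of each block by $1,\dots,n$.

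*A monotone Boolean circuit.* Give each selected state $i$ Boolean inputs $(i,j)$ for $0\le j<mn$. Let $t_i$ be the number of these inputs that are false. For $i<m$ and $1\le j\le n$, consider the predicate
$$E(i,j):\qquad t_i\le j\quad\text{and}\quad\sum_{i'\ne i}t_{i'}\le mn-j,$$
where the sum runs over the class of $i$. Both conditions are monotone threshold functions. Sorting networks (Batcher, 1968) compute all these predicates with $O(nb^2)$ binary AND and OR gates, in depth $O(b^2)$.

For each clause, take the OR of those $E(i,j)$ for which assignment $j$ of block $i$ satisfies the clause. Then take the AND over the clauses. The circuit has size $O(n(b^2+d))$ and depth $D=O(b^2+\log d)$.

If every class satisfies
$$\sum_it_i\ge mn,\tag{7}$$
then $E(i,j)$ implies $t_i=j$. In that case a true output implies that the formula is satisfiable.

*The POMDP.* Set
$$\Theta=2^{D+6},\quad B=(2\Theta)^{\bar m},\quad\eta_0=B^{-\bar mn-1},\quad\eta=\eta_0B^n,\quad\eta'=\eta\eta_0.$$
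Under action $a$, state $i$ moves to *win* with probability $\frac12\mathbf 1\{a=i+1\}$ and to *lose* with probability $\frac12(\eta\mathbf 1\{a=i\}+\eta')$. Write $\theta_i$ for the probability of action $i$ in its class. The losing probability $x_i$ satisfies
$$\frac{x_i}{1-x_i}=\frac{\eta\theta_i+\eta'}{\theta_{i+1}}.\tag{8}$$

A chain of convex combinations with *win* provides nodes $(i,j)$ with losing probabilities $x_iB^{-j}$. Feed these into the Boolean circuit, replacing OR by a maximum gate and AND by an average. On losing probabilities these gates act as a minimum and an average.

Let $x$ be the resulting losing probability at the output. Let $\hat x$ be the value obtained if averages of losing probabilities are replaced by maxima. Then $2^{-D}\hat x\le x\le\hat x$. Moreover, $\hat x$ is at most a given threshold exactly when the Boolean circuit accepts, with the inputs at most that threshold read as true.

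*Unsatisfiable formulas.* Use the threshold $\Theta\eta_0$. We check (7), which is clear if some $t_i=mn$. Otherwise $x_i\le\Theta\eta_0B^{t_i}<1/2$ for all $i$. Multiplying (8) around the class gives
$$\eta_0^mB^{mn}=\eta^m<2^m\prod_ix_i\le\eta_0^mB^{1+\sum_it_i}.$$
This proves (7). Hence the Boolean circuit rejects, and $x\ge2^{-D}\Theta\eta_0=64\eta_0$ for every $\theta$.

*Satisfiable formulas.* Let $j_1,\dots,j_{m-1}$ describe a satisfying assignment on the blocks of a class, and put $j_m=mn-\sum_{i<m}j_i$. Choose $\theta$ on the selected actions with $\theta_i/\theta_{i+1}=B^{j_i-n}$. This is possible because the ratios multiply to one.

Then $\theta_i\ge B^{-mn}/m\ge\eta_0$, so (8) gives $x_i\le2\eta_0B^{j_i}$. With the threshold $2\eta_0$ we obtain $t_i\le j_i$ for all $i$. Thus all predicates $E(i,j_i)$ hold, and $x\le2\eta_0$.

*The rewards.* Take $\bar t$ to be a power of two, and put $\Lambda_1=16\bar t$ and $\Lambda_0=\bar t/\eta_0$. By (4), the unsatisfiable case has $\mathcal R^*\le16/80$. The satisfiable case has $\mathcal R^*\ge16v/(16v+3)\ge3/4$, where $v=1-2\eta_0$.

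Each gate needs $(b+\log d)^{O(1)}$ bits. The numbers $\eta,\eta',\Lambda_0,\Lambda_1$ have $O(nD)$ bits and occur in a bounded number of entries. This gives the stated size and construction time. ∎

## Appendix D. Dynamic programming on the interaction graph

*Proof of Theorem 11.* A tree decomposition of width $\tau$ can be found in time $N^{O(\tau+1)}$ (Arnborg et al., 1987). Every scope is a clique and hence lies in a bag. By duplicating bags, we obtain a rooted decomposition with $m=O(N)$ nodes and at most two children per node, in which each $s\in S_K$ has its own node whose bag contains its scope.

Put $\kappa=\varepsilon/(10|K|)$ and $\delta=\kappa/(7m)$. We may assume $\mathcal R^*>0$. By Lemma 5, trying polynomially many powers of $1+\kappa$ includes a number $g$ with
$$g\le\mathcal R^*<(1+\kappa)g.$$
We describe the computation for this $g$. The algorithm returns the best policy found over all trials.

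It also solves $\mathrm{LP}(\theta_0)$ for one arbitrary $\theta_0$. This *default policy* is at least as good as every point of $J$ supported outside $K$.

Fix an optimal policy $\pi^*$ that is deterministic outside $K$. One exists because fixing the rows in $S_K$ leaves a unichain MDP (Puterman, 1994, Chapter 8). If its recurrent class misses $K$, the default policy is optimal. So assume that $\pi^*$ reaches $K$ from every state. As in Lemma 5, it does so in expected time $2^{O(N)}$.

*Excursions.* Let $w\in K$ and $a\in A$. An *excursion* is a vector $x(z,a')\ge0$, indexed by the states $z\notin K$ reachable from $w$ before returning to $K$, that satisfies
$$\sum_{a'}x(z,a')=\alpha(z|w,a)+\sum_{z',a'}x(z',a')\alpha(z|z',a').$$
Its duration, reward and exit distribution on $K$ are
$$t=1+\sum x(z,a'),\qquad r=R(w,a)+\sum x(z,a')R(z,a'),$$
$$e(w')=\alpha(w'|w,a)+\sum x(z,a')\alpha(w'|z,a').$$
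The expected visit counts under $\pi^*$ form an excursion.

Let $h$ be a function on the bag of $s$, let $w\in W_s$, and write $\Delta=h(w')-h(w)$. Define $Q_s(w,a)$ as the maximum over all excursions of
$$(1+\kappa)r-(1-\kappa)gt+\sum_{w'}e(w')\bigl(\Delta+\kappa|\Delta|\bigr).\tag{9}$$
This is a linear program. If it is unbounded, then a normalized recession direction is a point of $J$ supported outside $K$, with reward above $g(1-\kappa)/(1+\kappa)$. In that case the default policy suffices. So assume that all $Q_s(w,a)$ are finite.

*Labels.* Let $\mathbb F$ consist of $0$ and the numbers $\pm\delta g(1+\delta)^j$, $j\ge0$, up to magnitude $2^{CN}$, for a sufficiently large constant $C$. Its size is polynomial in $N/\varepsilon$. A *label* of node $i$ has two parts:

- a function $h_i$ on its bag, with minimum zero, whose consecutive values in sorted order differ by elements of $\mathbb F$;
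- a balance $z_i(w)\in\mathbb F$ for each $w$ in its bag, extended by zero outside the bag.

Call two functions *$\eta$-close* on a set if their corresponding differences are either both zero or have a ratio in $[e^{-\eta},e^\eta]$. A labeling is *valid* if the following conditions hold.

1. The functions at adjacent nodes are $\delta$-close on the intersection of the bags.
2. At each node $i$, with sensor state $s$, some distribution $\theta(\cdot|s)$ satisfies
$$z_i(w)\le\sum_{j\text{ child of }i}z_j(w)+\beta(s|w)\sum_a\theta(a|s)Q_s(w,a)$$
for all $w$ in the bag. Here $Q_s$ is computed from $h_i$. The last term is omitted if $w\notin W_s$ or if $i$ has no sensor state.
3. We have $z_i(w)\ge0$ at the highest node whose bag contains $w$.

Each node has $(N/\varepsilon)^{O(\tau+1)}$ labels. Condition 2 is a linear program involving at most three labels. Dynamic programming from the leaves therefore finds a valid labeling, if there is one, within the stated time. We then solve $\mathrm{LP}(\theta)$ for the resulting $\theta$.

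*A valid labeling exists.* Round $h^{\pi^*}$ down to multiples of $\delta g$, and let $\Delta$ denote the differences of the rounded function. For $w\in K$, let $\mathbb E_w$ average over $(s,a)$ with weights $\beta(s|w)\pi^*(a|s)$, using the excursions of $\pi^*$. The bias equation and $g\le\mathcal R^*$ give
$$\mathbb E_w\Bigl[r-gt+\sum_{w'}e(w')\Delta\Bigr]\ge-\delta g.$$
Put
$$M(w)=\mathbb E_w\Bigl[r+gt+\sum_{w'}e(w')|\Delta|\Bigr].$$
Then $g\le M(w)\le2^{O(N)}$.

In each bag, round the consecutive gaps down to $\mathbb F$. Every difference is multiplied by a factor in $[1/(1+\delta),1]$, so condition 1 holds.

Evaluate (9) with these functions and the excursions of $\pi^*$, which gives lower bounds on the $Q_s$. The resulting contributions of the sensor states to $w$ have sum at least $(\kappa-3\delta)M(w)$. Their absolute values sum to at most $2M(w)$.

Add these contributions from the leaves upward, rounding down to $\mathbb F$ at each node. Rounding a number $z$ loses at most $\delta|z|+\delta g$. By induction, all partial sums have magnitude at most $3M(w)$, and each node loses at most $4\delta M(w)$. Condition 2 holds by construction. The final balance is at least $(\kappa-3\delta-4m\delta)M(w)\ge0$, which is condition 3.

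*Every valid labeling gives a good policy.* We first construct one function $h$ on $K$ that is $m\delta$-close to every $h_i$. Take $h=h_i$ at the root. Suppose that $h$ is $\eta$-close to the function at the parent of a node $i$. Then $h$ and $h_i$ are $(\eta+\delta)$-close on the intersection of the two bags. On this intersection, $h=\varphi\circ h_i$ for an increasing piecewise linear map $\varphi:\mathbb R\to\mathbb R$ with slopes in $[e^{-\eta-\delta},e^{\eta+\delta}]$. Use the same formula to define $h$ on the rest of the bag, and continue downward.

Take the excursions that attain the $Q_s(w,a)$, and average them with weights $\beta(s|w)\theta(a|s)$. This gives rewards $r(w)$, durations $t(w)$ and a stochastic matrix $P$ on $K$.

Since $m\delta\le\kappa$, each term $\Delta+\kappa|\Delta|$ in (9) equals $h(w')-h(w)$ times a factor in $[e^{-3\kappa},e^{3\kappa}]$. Summing condition 2 over the bags containing $w$, and using condition 3, gives
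$$(1+\kappa)r(w)-(1-\kappa)g\,t(w)+\sum_{w'}\tilde P(w,w')\bigl(h(w')-h(w)\bigr)\ge0,\tag{10}$$
where $e^{-3\kappa}P\le\tilde P\le e^{3\kappa}P$ entrywise.

Restrict to a recurrent class of $P$, and let $T$ and $\tilde T$ be the tree sums of the two matrices there. They agree within a factor $e^{3\kappa|K|}$. Multiply (10) by $\tilde T_w$ and sum over $w$. By (3) the terms containing $h$ cancel. Therefore
$$\frac{\sum_wT_wr(w)}{\sum_wT_wt(w)}\ge e^{-6\kappa|K|}\,\frac{1-\kappa}{1+\kappa}\,g\ge e^{-(6|K|+4)\kappa}\,\mathcal R^*\ge(1-\varepsilon)\mathcal R^*.$$

Finally, add the excursions, together with their initial pairs $(w,a)$, with weights $T_w\beta(s|w)\theta(a|s)$. Since $T$ is invariant for $P$, the normalized sum lies in $F_\theta\cap J$. Its reward is the ratio just bounded. Lemma 4 completes the proof. ∎

## Appendix E. Examples with explicit stochasticity

The proof of Lemma 8 shows, for any sensor, that $\sigma$ is at most the largest dimension of a top face. The reverse inequality holds too.

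Suppose the top face of $Y_u$ has dimension $m\ge1$, and rescale $u$ into $[1,2]$. The images of the $(m-1)$-stochastic partial policies form a closed set of dimension less than $m$. Choose a point $q$ of the top face outside this set. With the transitions of Appendix B, equation (5) shows that the circuit
$$\sum_w(2q_w-q_w^2o_w)=\sum_wy_w-\sum_wo_w(y_w-q_w)^2$$
is maximal only at $y=q$. For large $\Lambda$ in Lemma 13, every optimal policy has $y(\theta)$ close to $q$. No such policy is $(m-1)$-stochastic, so $\sigma\ge m$.

*Example 2.* For a deterministic sensor, the top face is a product with one factor for each sensor state. The factor for $s$ lies in a hyperplane of $\mathbb R^{W_s}$ and in an affine image of the simplex on $A$. Its dimension is at most $m_s-1$, where $m_s=\min(|W_s|,|A|)$. To attain this, select $m_s$ states $w_i$ and actions $a_i$. Put $u(w_i,a)=\mathbf 1\{a=a_i\}$, and $u=0$ on the other states.

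*Example 3.* A top face lies in a hyperplane of $\mathbb R^K$, so $\sigma\le k-1$. Fix a state $w_0$ and an action $a_0$. Put $u(w,a_0)=\mathbf 1\{w=w_0\}-\nu/k$, and $u=0$ for the other actions. Then
$$\sum_wy_w(\theta)=(1-\nu)\,\theta(a_0|w_0).$$
The sensor matrix is invertible and no $u(w,a_0)$ vanishes, so $y(\theta)$ determines all $k$ probabilities $\theta(a_0|s)$. The top face fixes one of them and leaves the others free. It therefore has dimension $k-1$.
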